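# Universal Discrete Filtering of Lempel–Ziv Compressible Data in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence is observed through a discrete memoryless channel. We ask whether an efficient filter can exploit all the structure that LZ78 would have found in the unobserved noise-free sequence. For every $\epsilon>0$ we construct a sequential probability assignment (SPA) for the noisy data that runs in time $n^{O(\log(1/\epsilon))}$. For every source, its redundancy exceeds that of LZ78 on the noise-free data by at most $\epsilon n+o(n)$. The induced filters come within $O(\sqrt\epsilon)$ of the Bayes optimum, at any fixed lookahead or delay, for every source that LZ78 compresses to its entropy, stationary or not. For the LZ78 source they attain the optimum in polynomial time. For individual sequences, we determine the exact minimax loss as a function of the LZ78 compression ratio and approach it in polynomial time. Running LZ78 on the noisy data does not attain this loss. Finally, a running time polynomial in $n$ and $1/\epsilon$ would refute the bipartite planted clique conjecture.

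## I. Introduction

Yan, Jeong, Sagan and Weissman [1] showed that any SPA for the noisy data induces filters with lookahead or delay, whose excess loss is controlled by the redundancy of the SPA. Applying the LZ78 SPA [2], [6] to the noisy data, they obtained efficient filters that are optimal for all stationary sources. They left individual sequences to future work.

Earlier efficient schemes have guarantees of similar scope. They compete with the Bayes estimator of a stationary source [3], [5], or with sliding-window and finite-state estimators on individual sequences [3], [4]. LZ78, however, captures much more than these benchmarks do. For example, the LZ78 source [7] has i.i.d. empirical statistics of every fixed order, and yet LZ78 compresses it strictly below its finite-state compressibility.

In principle this advantage survives the noise. If the LZ78 law is used as a prior and passed through the channel, then by data processing the resulting mixture has no more redundancy than LZ78 has on the noise-free data. But the mixture is a sum over exponentially many inputs, and the state in its forward recursion is an entire parsing tree. Denoisers that search for a compressible sequence near the observations [8]–[10] also involve an exponential search, and they are generally not Bayes optimal. Kosoy [11] gives efficient predictors with guarantees in terms of Lempel–Ziv complexity, for noise-free observations.

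Our main contribution is a polynomial-time approximation scheme that matches the guarantee of this mixture for every source. The LZ78 codelength enters our bound with constant exactly one, which is what Bayes optimality at positive entropy requires. To our knowledge, no efficient scheme with this property was known.

The construction borrows the specialist update of [12], the use of long-term memory from [13], a device for competing with mixtures related to Soft-Bayes [14], and the enumeration of small subsamples used for consensus patterns in [15]. What makes these applicable is a structural property of LZ78: after a negligible trimming, its parsing uses far fewer distinct words than it has phrases, and each word has already occurred many times when it is used.

Section II fixes notation. Section III constructs the SPA and bounds its redundancy. Section IV derives the filters for stochastic sources and for individual sequences. Section V concerns running time, and Section VI concludes. Proofs are outlined in the text and given in full in the Appendix.

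## II. Problem Setting

### A. Notation and Definitions

- The noise-free and noisy alphabets $\mathcal A_X,\mathcal A_Z$ have size $A\ge2$. The channel matrix $\Pi$ is known and invertible. Its rows are $\Pi_a$, and $\Pi(z^n|x^n)=\prod_t\Pi(x_t,z_t)$.
- The loss $\Lambda:\mathcal A_X\times\mathcal A_{\hat X}\to[0,\Lambda_{\max}]$ has a finite reconstruction alphabet. An estimator with *lookahead* $k\in\mathbb Z$ estimates $X_t$ from $Z^{t+k}$, negative $k$ being a delay. A *denoiser* may use all of $Z^n$.
- For a possibly randomized estimator and an individual sequence, $\mathcal L(\hat X,x^n)=\mathbb E\big[\frac1n\sum_t\Lambda(x_t,\hat X_t)\big]$.
- Logarithms are natural. The length $n$ is known to the algorithms. Implied constants may depend on $\Pi$ and $\Lambda$.

LZ78 parses $x^n$ into phrases, each being the shortest continuation that is not an earlier phrase. The last phrase may repeat an earlier one. Let $c(x^n)$ be the number of phrases, and let $n_K(x^n)\le n$ be the total length of the phrases longer than $K\log n$. The *compression ratio* of a sequence and the *LZ78 redundancy* of a source $P$ are

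$$\rho(x^n)=\frac{c(x^n)\log n}{n},\qquad R_n(P)=\mathbb E[c(X^n)]\log n-H(X^n).$$

### B. Properties

Every nonempty proper prefix of a phrase is an earlier phrase. If $x^n$ has $S_\ell$ distinct substrings of length at most $\ell$, then distinctness of the phrases gives

$$c(x^n)\le 1+S_\ell+n/\ell. \tag{1}$$

In particular $c(x^n)=O(n/\log n)$, so $c\log n=c\log c+o(n)$ uniformly.

An LZ78 SPA $Q^{\rm LZ}$ runs a Bayesian i.i.d. predictor at each node of the parsing tree. If its prior has a density bounded away from zero, then [6, Sec. III-D] gives

$$\max_{x^n}\Big|\log\frac1{Q^{\rm LZ}(x^n)}-c(x^n)\log n\Big|=o(n). \tag{2}$$

Thus $R_n(P)=D(P_{X^n}\|Q^{\rm LZ})+o(n)$.

We also use the reduction of [1, Thms. III.4, III.6, III.7]. Let $n'=n+\max(k,0)$. A positive SPA $Q$ on $\mathcal A_Z^{n'}$ induces a filter with lookahead $k$, which for fixed $k$ needs a bounded number of evaluations of $Q$ per symbol. Its expected normalized loss exceeds that of the Bayes filter with the same lookahead by at most

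$$C_1\Lambda_{\max}\sqrt{\frac{2(|k|+1)}{n}\,D(P_{Z^{n'}}\|Q)},\qquad C_1=A\max_{z,a}|\Pi^{-1}(z,a)|. \tag{3}$$

## III. Bounding the Redundancy

**Theorem III.1 (Efficient Data Processing for LZ78).** *For all $n\ge n_0(\Pi)$ and all integers $2\le K\le n$, there is a deterministic SPA $Q^K$ on $\mathcal A_Z^n$, computable in time $n^{O(\log K)}$, such that for every law $P$ of $X^n$,*

$$D(P_{Z^n}\|Q^K)\le R_n(P)+\frac{\mathbb E[n_K(X^n)]}{K}+\theta\,\mathbb E[c(X^n)]+\frac{3n}{K\log n}+3, \tag{4}$$

*where $\theta=O\big(\sqrt{\log n}\,\log K\,\log(K\log n)\big)$.*

For $K\le\log n$ the last three terms are $o(n)$ uniformly in $P$, so that

$$D(P_{Z^n}\|Q^K)\le D(P_{X^n}\|Q^{\rm LZ})+n/K+o(n).$$

The rest of this section describes $Q^K$ and the three lemmas behind the theorem.

### A. Construction of the SPA

Let $\beta=\max_{a\ne a'}\sum_z\sqrt{\Pi(a,z)\Pi(a',z)}<1$. Let $m$ be the least positive integer with $(K+m)A\beta^m\le e^{-5}$, so that $m=O(\log K)$. Put

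$$\nu=\lceil\log n\rceil,\qquad h=m\big\lceil\sqrt{\log n}\,\big\rceil,\qquad L=h\Big\lceil\frac{K\log n}{h}\Big\rceil.$$

Then $1\le L/\nu\le K+m$.

Given $m$ substrings of the noisy data of a common length, their *consensus* is obtained by maximum-likelihood decoding of each coordinate from its $m$ observations. Let $V_t$ be the set of words of length at most $L$ that lie within Hamming distance $\nu$ of a consensus of $m$ substrings of $z^{t-1}$. These sets increase with $t$, and

$$|V_n|\le M:=\big\lceil L\,n^m(eAL/\nu)^\nu\big\rceil=n^{O(\log K)}.$$

Each listed word owns an account and repeatedly bets that it is about to occur in the noise-free sequence.

**Algorithm 1.** For $t=1,\dots,n$:

1. Open an account with balance $1/M$ for every word that has just entered $V_t$.
2. Every account $v$ moves a fraction $1/n$ of its balance into a new bet. This bet is open at times $t,\dots,t+|v|-1$, at which it *names* the symbols $v_1,\dots,v_{|v|}$ in turn.
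3. Let $p_t(a)$ be the share of the open stakes that name $a$, with $p_t$ uniform if the total stake is zero. Predict
$$Q_t(z)=Q^K(z|z^{t-1})=\Big(1-\frac1L\Big)\sum_a p_t(a)\Pi(a,z)+\frac1{AL}.$$
4. Observe $z_t$. Multiply each open stake that names $a$ by
$$g_t(a)=\Big(1-\frac1L\Big)\frac{\Pi(a,z_t)}{Q_t(z_t)}\le AL.$$
Return each completed bet to its account.

Each step takes time $M\cdot{\rm poly}(n)$.

### B. Competing with a Dictionary

For a word $v$ and an interval $J=\{t,\dots,t+|v|-1\}$, let $G(v,J)=\prod_j g_{t+j-1}(v_j)$.

**Lemma III.2 (Dictionary Bound).** *Fix $z^n$, a finite set $T$ of words, and disjoint intervals $J_1,\dots,J_w\subseteq\{1,\dots,n\}$. Let $T_i=\{v\in T\cap V_{\min J_i}:|v|=|J_i|\}$. Then*

$$\prod_{i=1}^w\sum_{v\in T_i}G(v,J_i)\le n^w(4M)^{|T|}.$$

The proof uses that winnings compound while total wealth never exceeds one. The left side sums over all ways of filling the intervals from $T$. This is what allows comparison with a mixture over inputs, and it is the origin of the term $-H(X^n)$ in (4).

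### C. Trimming the LZ78 Parsing

Taking $T$ to be the set of phrases would lose a constant factor in the codelength. We therefore trim them. From a phrase of length $\ell$, keep the prefix of length $h\max(\lfloor\ell/h\rfloor-1,0)$ and cut it after every $L$ symbols into *pieces*. Call the other positions *raw*. The locations of the pieces depend only on the phrase lengths. Let $T(x^n)$ be the set of words that occur as pieces.

**Lemma III.3 (Trimming).** *Let $c=c(x^n)$.*

1. *There are at most $2hc$ raw positions and at most $c+n_K(x^n)/L$ pieces.*
2. *$|T(x^n)|\le c/h$.*
3. *Every piece is preceded in $x^n$ by $m$ disjoint occurrences of its word.*

Parts 2 and 3 hold because a phrase is built one symbol at a time by earlier phrases.

Call $(x^n,z^n)$ *covered* if the word of every piece of $x^n$ belongs to $V_t$ at the time $t$ when that piece starts.

**Lemma III.4 (Coverage).** *For every input $x^n$, the pair $(x^n,Z^n)$ is covered with probability at least $1-n^{-3}$.*

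Theorem III.1 follows by summing Lemma III.2 over the possible phrase lengths and dictionaries. After trimming, the cost of both choices is of lower order.

## IV. Universal Filtering Schemes

### A. Universality with respect to LZ78-Compressible Sources

**Definition IV.1.** A source $P$ is *LZ78-compressible* if $R_n(P)=o(n)$.

All stationary sources are LZ78-compressible [6, Sec. IV-A]. The definition itself requires neither stationarity nor the existence of an entropy rate. Let $\mathcal E_n(K,k)$ be the excess loss, over the Bayes optimum, of the filter with lookahead $k$ induced by $Q^K$.

**Theorem IV.2 (Universality without Stationarity).** *For every LZ78-compressible source, every integer $k$ and every $K\ge2$,*

$$\limsup_{n\to\infty}\mathcal E_n(K,k)\le C_1\Lambda_{\max}\sqrt{2(|k|+1)/K}.$$

*If also $\mathbb E[n_K(X^n)]=o(n)$, then $\mathcal E_n(K,k)\to0$. Without that condition, $\mathcal E_n(K_n,k)\to0$ for any $K_n\to\infty$ with $K_n\le\log n$.*

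*Proof.* Substitute (4), at length $n'$, into (3). ∎

The LZ78 source is the process with law $Q^{\rm LZ}$. Finite-state models see no memory in it [7], but its Bayes performance can be attained efficiently.

**Corollary IV.3 (The LZ78 Source).** *For every LZ78 source whose prior has a density bounded away from zero, there is a constant $K$ such that $\mathcal E_n(K,k)\to0$ for all $k$. The Bayes optimum is therefore attained asymptotically in polynomial time.*

The proof shows that all phrases have length $O(\log n)$ with high probability.

### B. Universality with respect to Individual Sequences

For a map $s:\mathcal A_Z\to\mathcal A_{\hat X}$, let $\lambda(a,s)=\sum_z\Pi(a,z)\Lambda(a,s(z))$. For a law $p$ on $\mathcal A_X$, let $I(p)$ be the mutual information across the channel, and let $U(p)=\min_s\sum_a p(a)\lambda(a,s)$ be the single-letter Bayes loss. Define

$$\Psi(r)=\max\Big\{\sum_i\omega_iU(p_i):\ \sum_i\omega_iI(p_i)\le r\Big\},$$

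the maximum being over finite convex combinations. The function $\Psi$ is concave and nondecreasing, hence continuous for $r>0$.

**Theorem IV.4 (Minimax Loss at a Given Compression Ratio).**

*(a) For each fixed $K\ge2$ there is a randomized causal filter, running in time $n^{O(\log K)}$, such that for all large $n$ and all $x^n$,*

$$\mathcal L(\hat X,x^n)\le\Psi\big(\rho(x^n)+2/K\big)+O\big(\sqrt{(\log n)/n}\big).$$

*(b) For every $r>0$,*

$$\lim_{n\to\infty}\ \inf_{\hat X}\ \max_{x^n:\,\rho(x^n)\le r}\mathcal L(\hat X,x^n)=\Psi(r),$$

*whether the infimum is over causal filters or over all denoisers.*

For (a), a minimax argument at each time step converts redundancy into loss. The converse uses codebooks with rate just above the mutual information.

Thus neither lookahead nor unlimited computation improves the worst-case limit. If each symbol has a reconstruction of zero loss, then $\Psi(r)=O(r)$, since $U(p)\le\Lambda_{\max}(1-\max_ap(a))=O(I(p))$. This replaces the square root in [1, Cor. III.8] by a linear dependence.

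Running LZ78 on the noisy data does not give such a guarantee.

**Proposition IV.5.** *Take Hamming loss and a binary symmetric channel with crossover probability $\delta\in(0,1/2)$. Consider the causal filter of [1] induced by an LZ78 SPA with a symmetric Dirichlet prior, run on $Z^n$. There are sequences with $\rho(x^n)\to0$ on which its loss is at least $\delta/2-o(1)$.*

The sequences are periodic with a long period, and the noise destroys the exact repetitions on which LZ78 relies. The filter of Theorem IV.4 has loss $O(1/K)+o(1)$ on them.

## V. Implementation and Computational Considerations

For rational $\Pi$, all balances and stakes may be rounded down to $O(\log n)$ significant bits, with $Q_t$ computed exactly from the rounded values. Wealth still cannot increase, and only the constant 4 in Lemma III.2 changes. The time bound thus also holds for bit operations.

We next examine whether the exponent must grow with $K$. Fix a rational $p\in(0,1)$. The problem ${\rm BPC}_p(N)$ is to distinguish, with error probability tending to zero, between:

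- an $N^5\times N$ matrix of independent Bernoulli$(p)$ entries;
- such a matrix in which a uniformly chosen $N^2\times\lceil N^{1/3}\rceil$ submatrix is set to one.

Both planted dimensions are far below the square roots of the matrix dimensions. The bipartite planted clique conjecture [18] implies that ${\rm BPC}_{1/2}$ has no polynomial-time algorithm. Exhaustive search over sets of $O(\log N)$ columns takes time $N^{O(\log N)}$, and we know of no $N^{o(\log N)}$ algorithm.

**Theorem V.1 (Reduction from Planted Clique).** *Let $\Pi$ be rational, with input symbols $0,1$ such that $\Pi_0\ge p\,\Pi_1$ entrywise. Suppose a denoiser with nondecreasing running time $\mathsf T(n)$ makes $O(n^{7/8})$ symbol errors in expectation on every $x^n$ with $c(x^n)\le n^{6/7}$. Then ${\rm BPC}_p(N)$ can be solved in randomized time $\mathsf T(4N^6)+{\rm poly}(N)$.*

The reduction hides the planted submatrix among many synthetic ones, so that a small total error forces its recovery. Every channel with positive entries meets the condition for some $p$. Binary symmetric channels with $1/3\le\delta<1/2$ meet it for $p=1/2$.

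**Corollary V.2.** *For such a channel, SPAs satisfying (4) in time ${\rm poly}(n,K)$ would solve ${\rm BPC}_p$ in polynomial time. Time $n^{o(\log K)}$ would solve it in time $N^{o(\log N)}$.*

*Proof.* Take $K=\lceil n^{1/7}\rceil$, and estimate $x_t$ by the index of the row of $\Pi$ nearest to $Q_t$ in $\ell_1$. By Pinsker's inequality, an error forces $D(\Pi_{x_t}\|Q_t)$ to exceed a positive constant. By the chain rule, the expected number of errors is $O(D(P_{Z^n|x^n}\|Q))$. When $c(x^n)\le n^{6/7}$, (4) bounds this by $O(n^{6/7}\log^{5/2}n)=O(n^{7/8})$. Apply Theorem V.1. ∎

The reduction takes $K$ to be a power of $n$, so it does not exclude time $f(K)n^{O(1)}$ for a superpolynomial $f$. The exponents in Algorithm 1 are large, and we do not claim that it is practical.

## VI. Conclusion

The compression that LZ78 achieves on a noise-free sequence can be turned into filtering performance in polynomial time, up to an arbitrarily small loss per symbol. This extends efficient Bayes-optimal filtering with lookahead or delay from stationary sources to all LZ78-compressible ones, and it gives the exact worst-case loss for individual sequences with a given compression ratio.

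Two questions remain open. One is whether a single polynomial time bound can give vanishing excess loss on all LZ78-compressible sources. The other is whether Theorem III.1 holds for LZ77, where a phrase may have only one earlier occurrence and the trimming argument fails.

## Appendix: Proofs

### Proof of Lemma III.2

Step 3 gives $\sum_ap_t(a)g_t(a)\le1$, so step 4 does not increase the total of the open stakes. The deposits sum to at most $|V_n|/M\le1$. Hence no balance ever exceeds one.

Fix a word $v$ that has an account. Let $B_t$ be its balance after step 1 at time $t$, and $B_{n+1}$ its final balance. Always $B_{t+1}\ge(1-1/n)B_t$. If $v\in T_i$ and $t=\min J_i$, the bet placed at time $t$ returns $B_tG(v,J_i)/n$, so

$$B_{t+|v|}\ge\Big(1-\frac1n\Big)^{|v|}B_t\Big(1+\frac{G(v,J_i)}n\Big).$$

Chain these inequalities along the disjoint intervals. The opening balance is $1/M$ and $(1-1/n)^n\ge1/4$, so

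$$\prod_{i:\,v\in T_i}\Big(1+\frac{G(v,J_i)}n\Big)\le4M.$$

This also holds for a word with no account, since the product is then empty. For nonnegative numbers, $\sum_vy_v\le\prod_v(1+y_v)$. Therefore

$$\prod_i\sum_{v\in T_i}\frac{G(v,J_i)}n\le\prod_{v\in T}\ \prod_{i:\,v\in T_i}\Big(1+\frac{G(v,J_i)}n\Big)\le(4M)^{|T|}.\qquad∎$$

### Proof of Lemma III.3

Each phrase has fewer than $2h$ raw positions. A phrase of length $\ell$ gives at most one piece if $\ell\le K\log n$, and at most $1+\ell/L$ pieces otherwise. This proves part 1.

A piece of a phrase $u$ ends at a position $e$ of $u$ that is a multiple of $h$ and satisfies $e\le|u|-h$. Its word is determined by the prefix $u^e$. For each distinct prefix arising in this way, choose one such $u$ and assign to the prefix the $h$ phrases $u^{e+1},\dots,u^{e+h}$. An assigned phrase of length $j$ determines $e=h\lfloor(j-1)/h\rfloor$, and hence the prefix. No phrase is assigned twice, which proves part 2.

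Since $m\le h$, the words $u^e,\dots,u^{e+m-1}$ are proper prefixes of $u$. They are $m$ different earlier phrases, each containing the word of the piece. This proves part 3. ∎

### Proof of Lemma III.4

Fix a piece, and form the consensus of the channel outputs at its $m$ earlier disjoint occurrences. By the Bhattacharyya bound, each coordinate is wrong with probability at most $A\beta^m$. These events are independent, because they involve disjoint sets of outputs. The probability of more than $\nu$ errors is at most

$$\binom L\nu(A\beta^m)^\nu\le\big(e(K+m)A\beta^m\big)^\nu\le n^{-4}.$$

There are at most $n$ pieces, so a union bound finishes the proof. ∎

### Proof of Theorem III.1

Set

$$\theta=\log L+2h\log(A^2L)+\frac{\log(8M^2)}h,$$

which has the stated order, and define

$$\mu(x^n)=\exp\Big\{-c(x^n)(\log n+\theta)-\frac{n_K(x^n)}K-\frac{3n}L\Big\}.$$

We first show that for every $z^n$,

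$$\sum_{x^n:\,(x^n,z^n)\text{ covered}}\mu(x^n)\Pi(z^n|x^n)\le Q^K(z^n). \tag{5}$$

Fix $z^n$, which fixes all $V_t$ and $g_t$. Fix also a sequence of phrase lengths. It determines $c$, $n_K$, the raw positions, and the intervals $J_1,\dots,J_w$ of the pieces. By Lemma III.3, $n^w\le n^ce^{n_K/K}$.

For a covered $x^n$ with these phrase lengths, $T(x^n)$ is a subset of $V_n$ of size at most $c/h$. There are at most $(2M)^{c/h}$ such subsets $T$. Given $T$, the sequence $x^n$ is specified by one word of $T_i$ on each $J_i$ and one symbol at each raw position. Each raw position contributes a factor $\sum_ag_t(a)\le A^2L$. By Lemma III.2, the sum of $\prod_tg_t(x_t)$ over all covered $x^n$ with these phrase lengths is therefore at most

$$(2M)^{c/h}\,(A^2L)^{2hc}\,n^ce^{n_K/K}\,(4M)^{c/h}=L^{-c}\,e^{c(\log n+\theta)+n_K/K}.$$

Also,

$$\frac{\Pi(z^n|x^n)}{Q^K(z^n)}=\Big(1-\frac1L\Big)^{-n}\prod_tg_t(x_t)\le e^{2n/L}\prod_tg_t(x_t).$$

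There are at most $\binom{n-1}{c-1}$ sequences of $c$ phrase lengths. Hence the left side of (5), divided by $Q^K(z^n)$, is at most

$$e^{-n/L}\sum_{c\ge1}\binom{n-1}{c-1}L^{-c}\le e^{-n/L}(1+1/L)^n\le1.$$

This proves (5).

Now let $X^n\sim P$, let $\mathcal C$ be the event that $(X^n,Z^n)$ is covered, and put

$$Y=\frac{\mu(X^n)\,P_{Z^n}(Z^n)}{P_{X^n}(X^n)\,Q^K(Z^n)}.$$

By (5), $\mathbb E[Y\mathbf 1_{\mathcal C}]\le1$. Since $\mu\le1$ and $Q^K\ge(AL)^{-n}$, we also have $\mathbb EY\le W:=(A^2L)^n$. The inequality $\log y\le y$ gives

$$\log Y\le Y\mathbf 1_{\mathcal C}+(\log W+Y/W)\mathbf 1_{\mathcal C^c}.$$

By Lemma III.4, $\mathbb E\log Y\le2+n^{-2}\log(A^2L)\le3$ for large $n$. On the other hand,

$$\mathbb E\log Y=D(P_{Z^n}\|Q^K)+H(X^n)+\mathbb E\log\mu(X^n).$$

Rearranging and using $L\ge K\log n$ gives (4). ∎

### Proof of Corollary IV.3

By (2), the source is LZ78-compressible. It can be generated as follows [7]. Attach independent draws $\Theta_u$ from the prior to the nodes $u$ of the infinite $A$-ary tree. Given these, draw independent infinite paths from the root, leaving node $u$ according to $\Theta_u$. The $j$th phrase is the shortest nonempty prefix of the $j$th path that is not an earlier phrase.

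Two paths agree in their first $\ell$ symbols with probability $\beta_0^\ell$, where $\beta_0=\mathbb E\sum_a\Theta(a)^2<1$. A phrase longer than $\ell$ requires such an agreement with an earlier path. Thus

$$\mathbb P\big(n_K(X^n)>0\big)\le n^2\beta_0^{\lfloor K\log n\rfloor},$$

which tends to zero when $K>2/\log(1/\beta_0)$. Apply Theorem IV.2. ∎

### Proof of Theorem IV.4

*Part (a).* For $\kappa\ge0$, let $\Gamma(\kappa)=\max_p[U(p)-\kappa I(p)]$. This function is nonnegative and nonincreasing. Point masses have $I(p)=0$, so Lagrange duality gives

$$\Psi(r)=\min_{\kappa\ge0}\,[\kappa r+\Gamma(\kappa)]\qquad(r>0).$$

Extend $\lambda(a,\cdot)$ linearly to distributions $\sigma$ over maps $s$. The minimax theorem and the inequality $\sum_ap(a)D(\Pi_a\|Q_t)\ge I(p)$ yield

$$\min_\sigma\max_a\big[\lambda(a,\sigma)-\kappa D(\Pi_a\|Q_t)\big]=\max_p\Big[U(p)-\kappa\sum_ap(a)D(\Pi_a\|Q_t)\Big]\le\Gamma(\kappa).$$

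Let $\sigma_t^\kappa$ be a minimizer. It depends only on $Z^{t-1}$ and solves a linear program of constant size. By the chain rule,

$$\frac1n\sum_t\mathbb E\,\lambda(x_t,\sigma_t^\kappa)\le\Gamma(\kappa)+\frac\kappa nD(P_{Z^n|x^n}\|Q^K). \tag{6}$$

Let $r=\rho(x^n)+2/K$. Theorem III.1, applied to the point mass at $x^n$, bounds the divergence in (6) by $nr$ for all large $n$. A minimizing $\kappa$ for $\Psi(r)$ satisfies $\kappa r\le\Lambda_{\max}$, so $\kappa\le K\Lambda_{\max}$. Rounding it up to a multiple of $1/n$ costs $O(1/n)$.

It remains to adapt to the best of these $O(n)$ values of $\kappa$. Following [4], use the loss estimate

$$\tilde\lambda(z,\sigma)=\sum_a\Pi^{-1}(z,a)\lambda(a,\sigma).$$

It is bounded and linear in $\sigma$. If $\sigma$ depends only on $Z^{t-1}$, then $\mathbb E[\tilde\lambda(Z_t,\sigma)\mid Z^{t-1}]=\lambda(x_t,\sigma)$.

Average the $\sigma_t^\kappa$ by exponential weights on the past estimated losses, draw $s$ from the average, and output $s(Z_t)$. The regret in estimated loss is $O(\sqrt{n\log n})$ on every output sequence [17, Thm. 2.2]. Taking expectations and using (6) proves (a).

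*Part (b).* The upper bound follows from (a) by letting $K\to\infty$.

For the lower bound we use the soft covering lemma [16, Sec. VII]. Draw $J$ codewords independently from an input law, and send a uniformly chosen one through a channel with information density $\imath$. For every $\tau$, the expected total variation distance between the resulting output law and the output law of the original input is at most

$$\mathbb P(\imath>\tau)+\tfrac12\sqrt{e^\tau/J}.$$

Fix $0<r_1<r_2<r_3<r$, and let $(\omega_i,p_i)$ attain $\Psi(r_1)$. On blocks of length $b$, take the product law in which $\omega_ib+O(1)$ coordinates have law $p_i$. Draw $J=\lceil e^{br_2}\rceil$ codewords from it.

For each coordinate $t$, apply the lemma to the channel $x^b\mapsto(x_t,Z^b)$ with $\tau=b(r_1+r_2)/2$. The information density has mean at most $br_1+O(1)$ and variance $O(b)$. By Chebyshev's inequality, the expected distance tends to zero uniformly in $t$. Fix a codebook for which the distance, averaged over $t$, is $o_b(1)$.

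Under the product law, the average Bayes loss for estimating $X_t$ from $Z^b$ is $\Psi(r_1)+O(1/b)$. Under the codebook it is therefore at least $\Psi(r_1)-o_b(1)$. Let $X^n$ be a concatenation of independent uniform codewords. The blocks are independent, so every denoiser has expected loss at least $\Psi(r_1)-o_b(1)-O(b/n)$.

Every such concatenation has $S_\ell\le\ell bJ^{\ell/b+2}$. Take $b$ large enough that $(\log J)/b<r_3$, and use (1) with $\ell=\lceil(\log n)/r_3\rceil$. This gives $\rho(x^n)\le r_3+o(1)\le r$ for every realization. Now let $n\to\infty$, then $b\to\infty$, and then $r_1\uparrow r$. ∎

### Proof of Proposition IV.5

Let $X^n$ repeat a uniformly random word $u$ of length $q=\lceil n/\log^4n\rceil$. Then $S_\ell\le\ell q$, and (1) with $\ell=\lceil\log^2n\rceil$ gives $\rho(X^n)=O(1/\log n)$ for every $u$.

We show that LZ78 does not compress $Z^n$. Now let $\ell=\lceil\log_2(n\log n)\rceil$, and consider two windows of $Z^n$ of length $\ell$ at lag $\Delta>0$.

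- If $q$ divides $\Delta$, they agree with probability $(\delta^2+(1-\delta)^2)^\ell=n^{-\Omega(1)}$. There are at most $\log^4n$ such lags.
- Otherwise they agree with probability $2^{-\ell}$. Indeed, the forms $u_a\oplus u_{a-\Delta}$, for $a$ in an arc of $\mathbb Z_q$ of length $\ell\le q/2$, are linearly independent. A dependence would give a nonempty subset of the arc that is invariant under translation by $\Delta$. But no coset of a nontrivial subgroup fits in such an arc.

So the number $F$ of windows that have occurred earlier satisfies $\mathbb EF=o(n)$. A phrase of length $j$ contains at least $j-\ell$ such windows. Hence $n\le\ell\,c(Z^n)+F$, and $\mathbb E\rho(Z^n)\ge\log2-o(1)$.

Suppose node $v$ of the parsing tree of $Z^n$ sees $n_v$ symbols, of which $e_v$ are in the minority, and let $E=\sum_ve_v\le n/2$. The LZ78 SPA with the uniform prior assigns $Z^n$ the probability $\prod_v\big[(n_v+1)\binom{n_v}{e_v}\big]^{-1}$. There are $o(n)$ nodes, so (2) and concavity give

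$$\rho(Z^n)\le h_2(E/n)+o(1),$$

where $h_2$ is the binary entropy function. It follows that $\mathbb E[E/n]\to1/2$.

Let $b_t$ be the majority symbol at the current node before time $t$, with ties resolved to $0$. The minority count at a node increases only when $Z_t\ne b_t$. So the time average of

$$\mathbb P(b_t\ne Z_t)=\delta+(1-2\delta)\,\mathbb P(b_t\ne X_t)$$

is at least $1/2-o(1)$. The same then holds for the time average of $\mathbb P(b_t\ne X_t)$.

When $b_t\ne X_t$, the SPA gives the symbol $X_t$ probability at most $1/2$. The filter maximizes $\Pi(a,Z_t)\,(\Pi^{-\top}Q^{\rm LZ}_t)(a)$ over $a$, so it then errs whenever $Z_t\ne X_t$. That event has conditional probability $\delta$. The loss averaged over $u$ is thus at least $\delta/2-o(1)$, and some $u$ attains this. ∎

### Proof of Theorem V.1

Write $k_1=N^2$, $k_2=\lceil N^{1/3}\rceil$ and $D=N^3$. Given the input matrix, build a noisy sequence as follows.

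1. Replace each entry $1$ by a sample from $\Pi_1$, and each entry $0$ by a sample from $(\Pi_0-p\Pi_1)/(1-p)$. A Bernoulli$(p)$ entry thus becomes a sample from $\Pi_0$.
2. For $j=2,\dots,D$, draw an independent uniform set $B_j$ of $k_2$ columns. Append $k_1$ independent noisy copies of the row $\mathbf 1_{B_j}$.
3. Permute all rows uniformly and concatenate them, following each row by $N$ samples from $\Pi_0$.

The length satisfies $2N^6\le n\le4N^6$. Run the denoiser. For each row, let $\hat B$ be the set of columns estimated as $1$. Declare "planted" if some such $\hat B$ has $|\hat B|\ge k_2/2$ and at least $k_1$ rows of the input matrix have ones on at least a fraction $(1+p)/2$ of $\hat B$.

*Null case.* By Hoeffding's inequality and a union bound, the probability that any set of columns passes this test is at most

$$\sum_{b\ge k_2/2}N^bN^{5k_1}e^{-k_1b(1-p)^2/2}=o(1).$$

*Planted case.* Let $B_1$ be the planted set of columns. The constructed sequence is the channel output for an input $x^n$ whose rows are zero or one of $\mathbf 1_{B_1},\dots,\mathbf 1_{B_D}$. Any substring of length at most $N$ occurs in some $0^N\mathbf 1_{B_j}0^N$, so $S_N\le3DN^2$. By (1), $c(x^n)=O(N^5)\le n^{6/7}$ for large $N$. The expected number of errors is therefore $O(N^{21/4})$.

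Permuting the labels $1,\dots,D$ preserves the joint law of the column sets and row labels, and leaves $x^n$ unchanged. Given $x^n$, the denoiser's output is independent of the labels. So the expected number of errors in rows of type $1$ is $O(N^{21/4}/D)$, which is $O(N^{1/4})=o(k_2)$ per row.

By Markov's inequality, with probability $1-o(1)$ some such row has

$$|\hat B\,\triangle\,B_1|\le(1-p)k_2/4.$$

Then $|\hat B|\ge k_2/2$, and at least a fraction $(1+p)/2$ of $\hat B$ lies in $B_1$. The $k_1$ planted rows make this set pass the test. ∎
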